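\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\xt}{\tilde{x}}

\title{Sharpness at the Vertices:\\ An Elementary Proof of the Accelerated Linear Rate of PDFP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PDFP, introduced by Liu, Lu and Mazumder, computes the $\ell_1$ projection of the feasibility pump by restarted reflected Halpern PDHG. Their convergence theorem gives it an accelerated linear rate. The proof rests on Robinson's theorem for polyhedral multifunctions and on the earlier analysis of the Halpern scheme for linear programming. We give a short, self-contained proof with the same hypotheses and the same constants. The main observation is that the $\ell_1$ norm of the fixed-point residual is piecewise affine, while the distance to the solution set is convex. Sharpness on a bounded set therefore has to be checked only at finitely many vertices, where it is automatic. We obtain the residual bound of the Halpern iteration from a single chain of norm inequalities. The proof uses no error bound of Hoffman or Robinson type and no set-valued operator.
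\end{abstract}

%======================================================================
\section{Introduction}
\label{sec:intro}

The feasibility pump~\citep{FGL2005} looks for a feasible point of a mixed-integer linear program. At each iteration it holds a rounded point $\xt\in\R^d$ and solves
\begin{equation}\label{eq:proj}
\min_{x\in\Omega}\ \varphi(x):=\sum_{j=1}^d q_j|x_j-\xt_j|,\qquad
\Omega:=\{x\in X:\ A_{\mathrm{ineq}}x\le b_{\mathrm{ineq}},\ A_{\mathrm{eq}}x=b_{\mathrm{eq}}\},
\end{equation}
where $X$ is a box, possibly unbounded, and $q\ge0$ is a vector of weights.

Liu, Lu and Mazumder~\citep{PDFP} solve~\eqref{eq:proj} on a GPU with a method they call PDFP. It applies the primal--dual hybrid gradient method (PDHG)~\citep{CP}, in the restarted reflected Halpern form that Lu and Yang~\citep{LuYang} developed for linear programming (LP). Their convergence theorem~\citep[Theorem~5.4]{PDFP} says that the distance to the solution set drops by a factor $e$ every $\lceil e/\alpha\rceil$ inner iterations, and that the iterates approach a single solution at the same rate. Here $\alpha>0$ is a \emph{sharpness} constant: on the relevant region, the fixed-point residual is at least $\alpha$ times the distance to the solution set.

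Two facts carry this theorem. One is that a positive $\alpha$ exists. The other is that $t$ Halpern steps bring the residual down to at most $1/(t+1)$ times the initial distance. The existing proof derives the first from Robinson's theorem~\citep{Robinson} and inherits the second, through~\citep{LuYang}, from Lieder~\citep{Lieder}. We prove both directly. The paper contributes the following.
\begin{enumerate}[nosep]
\item \textbf{Sharpness from finitely many vertices} (Section~\ref{sec:sharp}). This is the main simplification. A cube splits into finitely many polytopes on which the $\ell_1$ norm of the residual is affine. A convex function that lies below an affine one at the vertices of a polytope does so on the whole polytope, and this yields sharpness on the cube.
\item \textbf{A short induction for the Halpern bound} (Section~\ref{sec:halpern}). The bound is known. We derive it, with its exact constant, from nonexpansiveness and the fact that two collinear segments with a common midpoint have the same perpendicular bisector. No weighted sum of inequalities is formed.
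\item \textbf{The theorem at full strength} (Section~\ref{sec:rate}). We recover every conclusion of~\citep[Theorem~5.4]{PDFP}, for every valid sharpness constant. From polyhedral theory we need only that a polytope is the convex hull of its vertices and, to know that a saddle point exists, LP duality.
\end{enumerate}
The result of~\citep{PDFP} on constraint-propagation rounding is independent of the convergence theorem, and we do not treat it.

Section~\ref{sec:related} compares the proof with earlier ones and credits the ideas it borrows. Section~\ref{sec:background} defines the algorithm, Section~\ref{sec:theory} contains the whole proof, and Section~\ref{sec:conclusion} comments on its scope.

%======================================================================
\section{Related work}
\label{sec:related}

In this section, we go through the ingredients of the proof and say how each has been handled before.

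\paragraph{Sharpness from general error bounds.}
The proof in~\citep[Proposition~5.3]{PDFP} shows that the set-valued optimality operator has a polyhedral graph and applies Robinson's upper-Lipschitz theorem~\citep{Robinson} to its inverse. It then treats small and large residuals separately, and converts the resulting bound into one for the fixed-point residual. For LP, Lu and Yang~\citep[Proposition~2]{LuYang} make the same conversion, starting from a consequence of Hoffman's bound~\citep{Hoffman,AHLL}.

The closest earlier argument is that of van Treek, Pe\~na, Vera and Zuluaga~\citep[Theorem~4]{vanTreek}; see also~\citep{PVZ}. Like ours, it works with the affine pieces of the fixed-point operator itself. It applies Hoffman's bound on each piece that contains a fixed point, bounds the residual away from zero on the other pieces, and combines the two cases near the solution set. Our argument needs neither Hoffman's bound nor the distinction between the two kinds of pieces.

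\paragraph{Vertex arguments.}
Reducing an inequality on a polytope to its vertices is a classical device. It is a familiar way to see that an LP over a polytope has weak sharp minima in the sense of~\citep{BurkeFerris}, and it gives exact penalties for concave programs~\citep{LeThi}. For PDHG, Dentes and Lu~\citep{DentesLu} obtain sharpness from an error bound for the duality gap when the primal and dual sets are polytopes, and make the constant explicit when certain vertex values lie on a lattice. In PDFP the dual set is in general unbounded. Our step is to apply the vertex argument to the $\ell_1$ norm of the fixed-point residual, which is finite on the whole space. We are not aware of an earlier proof of sharpness for PDHG along these lines.

\paragraph{The Halpern iteration.}
For the iteration of Halpern~\citep{Halpern}, Sabach and Shtern~\citep{SabachShtern} obtain an $O(1/t)$ residual bound by comparing successive steps. The exact constant, which the restart length $\lceil e/\alpha\rceil$ relies on, is due to Lieder~\citep{Lieder}, who forms a weighted sum of nonexpansiveness inequalities. Proofs by potential functions appear in~\citep{Diakonikolas,ParkRyu}. Our invariant~\eqref{eq:invariant} is the inequality that these proofs establish; only the way we propagate it differs.

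\paragraph{PDHG and restarts.}
The remaining steps are standard, and we include them so that the proof is complete. Lemma~\ref{lem:basic}(b) is the proximal-point calculation of He and Yuan~\citep{HeYuan}. The restart argument is that of Lu and Yang~\citep[Lemma~2 and Theorem~1]{LuYang}; see also Lu and Tang~\citep[Theorem~1]{LuTang}.

%======================================================================
\section{Background}
\label{sec:background}

In this section, we define PDFP and list the textbook facts that the proof uses.

\paragraph{Notation.} The matrix $A\in\R^{m\times d}$ and the vector $b$ collect the inequality and equality rows of~\eqref{eq:proj}. The Euclidean projection onto a closed convex set $C$ is $\Pi_C$, and $\Fix(T)$ is the set of fixed points of a map $T$. A positive definite matrix $P$ defines the inner product $\ip{z}{z'}_P:=\ip{z}{Pz'}$, the norm $\norm{\cdot}_P$ and the distance $\dist_P$.

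\subsection{The saddle-point problem and the iteration}

Let $Y$ be the set of $y\in\R^m$ with $y_i\le0$ on the inequality rows, and put
\[
K:=\begin{pmatrix}I\\A\end{pmatrix},\qquad h:=\begin{pmatrix}\xt\\ b\end{pmatrix},\qquad W:=[-q,q]\times Y,\qquad L(x,w):=\ip{w}{h-Kx}.
\]
Maximizing one coordinate of $w$ at a time shows that, for $x\in X$,
\begin{equation}\label{eq:sup}
\sup_{w\in W}L(x,w)=\begin{cases}\varphi(x)&\text{if }x\in\Omega,\\ +\infty&\text{otherwise.}\end{cases}
\end{equation}
A point $z=(x,w)\in X\times W$ is a \emph{saddle point} if $x$ minimizes $L(\cdot,w)$ over $X$ and $w$ maximizes $L(x,\cdot)$ over $W$. Equivalently,
\begin{equation}\label{eq:saddle}
L(x,w')\le L(x',w)\qquad\text{for all }(x',w')\in X\times W.
\end{equation}
We write $Z^\star$ for the set of saddle points.

Given step sizes $\eta,\sigma>0$, the PDHG map $T(x,w):=(x^+,w^+)$ is defined on all of $\R^N$, $N:=2d+m$, by
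\begin{equation}\label{eq:T}
x^+:=\Pi_X\big(x+\eta K^\top w\big),\qquad w^+:=\Pi_W\big(w+\sigma(h-K(2x^+-x))\big).
\end{equation}
Its reflection and its metric are
\[
S:=2T-I,\qquad P:=\begin{pmatrix}\eta^{-1}I&K^\top\\K&\sigma^{-1}I\end{pmatrix}.
\]
From any $z^{0,0}\in\R^N$, and with restart lengths $t_0,t_1,\dots$, PDFP computes
\begin{equation}\label{eq:halpern}
z^{n,t+1}=\frac{t+1}{t+2}\,S(z^{n,t})+\frac1{t+2}\,z^{n,0}\quad(0\le t<t_n),\qquad z^{n+1,0}=T(z^{n,t_n}).
\end{equation}

\subsection{Three textbook facts}

The first fact is the optimality condition of a projection. The other two can be found in~\citep[Chapters~7 and~8]{Schrijver}.
\begin{enumerate}[label=(F\arabic*),nosep]
\item $p=\Pi_C(v)$ if and only if $p\in C$ and $\ip{v-p}{c-p}\le0$ for all $c\in C$.
\item A bounded polyhedron has finitely many vertices and is their convex hull.
\item A feasible LP over a box whose objective is bounded below has an optimal solution. Its rows have multipliers, of the usual signs, for which the minimum of the Lagrangian over the box equals the optimal value.
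\end{enumerate}

%======================================================================
\section{Convergence of PDFP}
\label{sec:theory}

In this section, we prove the convergence theorem. We record the basic properties of $T$ (Lemma~\ref{lem:basic}), prove sharpness (Proposition~\ref{prop:sharp}) and the residual bound (Lemma~\ref{lem:halpern}), and combine the two (Theorem~\ref{thm:rate}). The hypotheses are those of~\citep{PDFP}, and they are in force throughout.

\begin{assumption}\label{ass}
The set $\Omega$ is nonempty, and $\eta\sigma\norm{K}_2^2<1$.
\end{assumption}

The second condition makes $P$ positive definite. We abbreviate $\delta(z):=\dist_P(z,Z^\star)$.

\begin{lemma}\label{lem:basic}
(a) The set $Z^\star$ is nonempty, closed and convex, and $Z^\star=\Fix(T)=\Fix(S)$. If $(x,w)\in Z^\star$, then $x$ solves~\eqref{eq:proj}. (b) The maps $S$ and $T$ are nonexpansive in the $P$-norm.
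\end{lemma}
\begin{proof}
(a) By (F1), the equation $T(x,w)=(x,w)$ says exactly that $(x,w)$ is a saddle point. Each inequality in~\eqref{eq:saddle} is affine in $(x,w)$, so $Z^\star$ is closed and convex. At a saddle point, \eqref{eq:sup} gives $x\in\Omega$ and $\varphi(x)=L(x,w)\le L(x',w)\le\varphi(x')$ for all $x'\in\Omega$.

For existence, apply (F3) to the LP $\min\{q^\top\tau:\ x\in\Omega,\ \tau\ge\xt-x,\ \tau\ge x-\xt\}$. This gives a solution $x^\star$ of~\eqref{eq:proj} and multipliers $\lambda,\mu\ge0$ and $y\in Y$ such that, with $w^\star:=(\lambda-\mu,y)$,
\[
\varphi(x^\star)=\min_{x\in X,\ \tau\in\R^d}\ \big[L(x,w^\star)+\ip{q-\lambda-\mu}{\tau}\big].
\]
The minimum is finite, so $\lambda+\mu=q$ and $w^\star\in W$. Then $L(x^\star,w')\le\varphi(x^\star)\le L(x',w^\star)$ for all $(x',w')\in X\times W$, which is~\eqref{eq:saddle}.

(b) Let $F(x,w):=(-K^\top w,\,Kx-h)$, an affine map whose linear part is skew-symmetric. Apply (F1) to the two projections in~\eqref{eq:T}, divide by $\eta$ and $\sigma$ respectively, and add. The result is
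\[
\ip{P(z-T(z))-F(T(z))}{v-T(z)}\le0\qquad\text{for all }v\in X\times W.
\]
Take $v=T(z')$ and add the same inequality with $z$ and $z'$ exchanged. The terms in $F$ cancel by skew-symmetry. With $a:=z-z'$ and $a^+:=T(z)-T(z')$, what remains is $\ip{a-a^+}{a^+}_P\ge0$. Hence
\[
\norm{S(z)-S(z')}_P^2=\norm{2a^+-a}_P^2=\norm{a}_P^2-4\ip{a-a^+}{a^+}_P\le\norm{a}_P^2 .
\]
So $S$ is nonexpansive, and so is $T=(I+S)/2$.
\end{proof}

\subsection{Sharpness}
\label{sec:sharp}

We want to bound the convex function $\delta$ by a multiple of the residual. Convexity reduces such a bound to the vertices of a polytope as soon as the bounding function is affine there. For this reason we measure the residual in the $\ell_1$ norm.

\begin{proposition}[sharpness]\label{prop:sharp}
For every $R>0$ there is an $\alpha>0$ such that
\begin{equation}\label{eq:sharp}
\alpha\,\delta(z)\le\norm{z-T(z)}_P\qquad\text{whenever }\norm{T(z)}_2\le R.
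\end{equation}
\end{proposition}
\begin{proof}
Let $g(z):=\norm{z-T(z)}_1$. A projection onto a box clips each coordinate at its finite bounds, and $|a|=\max\{a,-a\}$. So $g$ is evaluated by a fixed finite sequence of affine operations and maxima of two numbers. Replace each maximum by one of its two arguments. All intermediate quantities become affine in $z$. The requirement that each chosen argument be at least the other one then defines a polyhedron, on which the replacement does not change the value of $g$. There are finitely many choices, and their polyhedra cover $\R^N$. Thus the cube $C:=[-R,R]^N$ is a finite union of polytopes on each of which $g$ is affine.

These polytopes have finitely many vertices in total, and $\delta$ vanishes wherever $g$ does. Hence there is a $\kappa\ge0$ with $\delta\le\kappa g$ at every vertex. Since $Z^\star$ is convex, $\delta-\kappa g$ is convex on each polytope, and (F2) gives $\delta\le\kappa g$ on all of $C$.

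By equivalence of norms, there is a $\kappa'\ge0$ with $\delta(v)\le\kappa'\norm{v-T(v)}_P$ for all $v\in C$. If $\norm{T(z)}_2\le R$, we may take $v=T(z)$, and nonexpansiveness of $T$ gives
\[
\delta(z)\le\norm{z-T(z)}_P+\kappa'\norm{T(z)-T(T(z))}_P\le(1+\kappa')\norm{z-T(z)}_P.
\]
This is~\eqref{eq:sharp} with $\alpha=1/(1+\kappa')$.
\end{proof}

\subsection{The residual between two restarts}
\label{sec:halpern}

For vectors $z,r$ and real numbers $i<j$, expanding the squares gives
\begin{equation}\label{eq:bisector}
\norm{z+jr}_P\le\norm{z+ir}_P\quad\Longleftrightarrow\quad (i+j)\norm{r}_P^2+2\ip{r}{z}_P\le0.
\end{equation}
The condition depends only on $i+j$, because segments of the line $z+\R r$ with a common midpoint have the same perpendicular bisector. In particular, the pairs $(0,t)$ and $(-1,t+1)$ give the same condition, and this drives the induction below.

\begin{lemma}[Lieder's bound]\label{lem:halpern}
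For all $n\ge0$ and $0\le t\le t_n$,
\[
\norm{z^{n,t}-T(z^{n,t})}_P\le\frac{\delta(z^{n,0})}{t+1}.
\]
\end{lemma}
\begin{proof}
We use only that $S$ is nonexpansive and fixes $Z^\star$, so we may move the origin to $z^{n,0}$. Write $z_t:=z^{n,t}$ and $r_t:=z_t-S(z_t)=2(z_t-T(z_t))$. The recursion becomes $(t+2)z_{t+1}=(t+1)S(z_t)$. We claim that
\begin{equation}\label{eq:invariant}
t\norm{r_t}_P^2+2\ip{r_t}{z_t}_P\le0 .
\end{equation}
This holds at $t=0$, since $z_0=0$. If it holds at some $t<t_n$, then
\begin{align*}
\norm{z_{t+1}+(t+1)r_{t+1}}_P
&=(t+1)\norm{S(z_t)-S(z_{t+1})}_P\ \le\ (t+1)\norm{z_t-z_{t+1}}_P\\
&=\tfrac{t+1}{t+2}\norm{z_t+(t+1)r_t}_P\ \le\ \tfrac{t+1}{t+2}\norm{z_t-r_t}_P\ =\ \norm{z_{t+1}}_P .
\end{align*}
The three equalities come from the recursion, and the second inequality is~\eqref{eq:bisector} with $(i,j)=(-1,t+1)$. By~\eqref{eq:bisector} with $(i,j)=(0,t+1)$, the claim holds at $t+1$.

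Now let $z^\star\in Z^\star$. Squaring $\norm{z_t-r_t-z^\star}_P=\norm{S(z_t)-S(z^\star)}_P\le\norm{z_t-z^\star}_P$ gives $\norm{r_t}_P^2\le2\ip{r_t}{z_t-z^\star}_P$. Adding~\eqref{eq:invariant},
\[
(t+1)\norm{r_t}_P^2\le-2\ip{r_t}{z^\star}_P\le2\norm{r_t}_P\norm{z^\star}_P .
\]
So $\frac12\norm{r_t}_P\le\norm{z^\star-z_0}_P/(t+1)$, and it remains to minimize over $z^\star$.
\end{proof}

\subsection{The accelerated linear rate}
\label{sec:rate}

The following is~\citep[Theorem~5.4]{PDFP}. It is stated for every constant that satisfies~\eqref{eq:sharp}, so it covers the constant constructed there as well as ours.

\begin{theorem}[accelerated linear convergence]\label{thm:rate}
Let Assumption~\ref{ass} hold and let $\{z^{n,t}\}$ follow~\eqref{eq:halpern}. There is an $R>0$ with $\norm{T(z^{n,t})}_2\le R$ for all $n$ and $t$. For fixed data and step sizes, it can be chosen from $z^{0,0}$ alone, independently of the restart lengths.

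Let $R$ be any such bound, let $\alpha>0$ satisfy~\eqref{eq:sharp} for this $R$, and suppose that $t_n=\lceil e/\alpha\rceil$ for all $n$. Then there is a point $z^\infty=(x^\infty,w^\infty)\in Z^\star$ such that, for all $n\ge0$ and $0\le t\le t_n$,
\[
\dist_P(z^{n,0},Z^\star)\le e^{-n}\dist_P(z^{0,0},Z^\star),\qquad
\norm{z^{n,t}-z^\infty}_P\le2e^{-n}\dist_P(z^{0,0},Z^\star),
\]
and $x^\infty$ solves~\eqref{eq:proj}.
\end{theorem}
\begin{proof}
Let $\delta_n:=\delta(z^{n,0})$, and let $B_n$ be the closed $P$-ball of radius $\delta_n$ around the point of $Z^\star$ nearest to $z^{n,0}$. This ball is convex and contains $z^{n,0}$, and by Lemma~\ref{lem:basic} both $S$ and $T$ map it into itself. It therefore contains every iterate from $z^{n,0}$ on, together with its image under $T$. In particular, any $R>0$ that bounds the Euclidean norm on $B_0$ proves the first assertion.

Nonexpansiveness of $T$, \eqref{eq:sharp} and Lemma~\ref{lem:halpern} give, in turn,
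\[
\delta_{n+1}\le\delta(z^{n,t_n})\le\frac1\alpha\norm{z^{n,t_n}-T(z^{n,t_n})}_P\le\frac{\delta_n}{\alpha(t_n+1)}\le\frac{\delta_n}{e}.
\]
Hence $\delta_n\le e^{-n}\delta_0$. The diameter $2\delta_n$ of $B_n$ tends to $0$, so $\{z^{n,0}\}$ is a Cauchy sequence. Its limit $z^\infty$ lies in every $B_n$, which gives $\norm{z^{n,t}-z^\infty}_P\le2\delta_n\le2e^{-n}\delta_0$. Finally, $\delta(z^\infty)=0$, so $z^\infty\in Z^\star$ and $x^\infty$ solves~\eqref{eq:proj} by Lemma~\ref{lem:basic}(a).
\end{proof}

Each outer iteration evaluates $T$ exactly $\lceil e/\alpha\rceil+1$ times, which gives the complexity $O(\alpha^{-1}\log(1/\varepsilon))$ for accuracy $\varepsilon$.

The adaptive restart rule, whose analysis is omitted in~\citep{PDFP}, takes a few more lines, along the pattern of~\citep[Theorem~2]{LuYang}. Keep $R$ and $\alpha$ as above, fix $\beta\in(0,1)$, and let $\rho_n:=\norm{z^{n,0}-T(z^{n,0})}_P$. The rule restarts at the first $t\ge1$ with $\norm{z^{n,t}-T(z^{n,t})}_P\le\beta\rho_n$. By Lemma~\ref{lem:halpern} and~\eqref{eq:sharp}, this residual is at most $\rho_n/(\alpha(t+1))$, so $t_n\le\lceil1/(\alpha\beta)\rceil$. Nonexpansiveness of $T$ gives $\rho_{n+1}\le\beta\rho_n$, and Lemma~\ref{lem:halpern} at $t=0$ gives $\rho_0\le\delta_0$. Therefore $\delta_n\le\rho_n/\alpha\le\beta^n\delta_0/\alpha$.

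%======================================================================
\section{Conclusion}
\label{sec:conclusion}

We have derived the accelerated linear rate of PDFP from a comparison of two functions at finitely many vertices and one induction. The vertex argument suffices because the theorem concerns a single target $\xt$ and iterates that stay in a bounded set. Hoffman's bound also controls unbounded regions and varying right-hand sides, and neither is needed here. Our constant $\alpha$ depends on the radius and on the data, including the target, as does the constant of~\citep{PDFP}. We do not claim that it is larger or easier to compute.

\end{document}
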